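# ORDER-OPTIMAL COMMUNITY DETECTION IN HETEROGENEOUS NETWORKS THROUGH META-TREES

Claude

*Autonomous unpublished manuscript*

*Abstract:* In a heterogeneous network one usually wants the communities of a single *target* type, and the other node types matter only for the information they pass on. We determine this information, up to constants, under the heterogeneous stochastic blockmodel. We assume boundedly many types and blocks, comparable block sizes within each type, and link probabilities within each kind of link that are comparable and bounded away from one. Type sizes above a constant are otherwise arbitrary, as are the densities, ranks and condition numbers of the link matrices. A finite Gaussian-kernel recursion gives an index $\Delta$, and no estimator has expected error below the order $e^{-C\Delta}$. A polynomial-time algorithm that does not know the link matrices attains an error of order $e^{-\Delta/C}$, after a constant change of one threshold in the recursion. Hence any computational gap is confined to constant factors in the density and the exponent. The index is a criterion for choosing sub-networks, and eigenvalues or meta-path strengths cannot replace it: two models can agree in both while one permits exact recovery and the other nothing beyond guessing.

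*Key words and phrases:* Community detection, computational gap, heterogeneous network, meta-path, misclassification rate, stochastic blockmodel, sub-network selection.

## 1. Introduction

Relational data often record agents of several sorts, in very different numbers. The bibliographical network studied by Sengupta and Chen (2015) has 14,328 papers, 4,057 authors and 20 conferences. They found that the research areas of authors are hard to read from co-authorship, but easy to read once conferences are added. They introduced the heterogeneous stochastic blockmodel (Het-SBM), proved error bounds for spectral clustering under it, and left two questions. Can the advantage of heterogeneous information be proved? What criterion should decide which sub-network to use?

Both questions call for the best accuracy that a given heterogeneous network allows for one target type. This is not a matter of adding up the contributions of the link kinds. A paper has so few links that its own area may be unrecoverable, and yet thousands of papers can carry accurate information from conferences to authors. Two weak pieces of information about a node can also combine into a third that neither contains.

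Existing theory covers the cases in which these effects are largely absent. For homogeneous networks, sharp error exponents and recovery thresholds are known (Abbe and Sandon (2015); Zhang and Zhou (2016); Gao et al. (2017)). For heterogeneous networks, Zhang and Chen (2020) proved consistency of a modularity method when all types have sizes of the same order. Exact limits for Gaussian analogues, with groups of proportional sizes, were obtained by Behne and Reeves (2022) and Guionnet et al. (2022).

Very unequal sizes have been studied mainly for a single bipartite link kind. Florescu and Perkins (2016) found the two-block detection threshold, and Ndaoud, Sigalla, and Tsybakov (2022) treated recovery. Braun and Tyagi (2023) and Qing (2026) allow more blocks, under rank and conditioning assumptions and with logarithmic margins in the density. In applications, link kinds are commonly combined along *meta-paths*, which are sequences of types such as author-paper-conference (Sun and Han (2012)).

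This article treats any pattern of link kinds, with no assumption of homophily, rank or eigengap and no relation among the type sizes. We require bounded numbers of types and blocks and the two comparability conditions of Section 3. We give a lower bound for all estimators and a polynomial-time upper bound, which match up to constants and lose no logarithmic factor. The algorithm multiplies information arriving from different directions, so its features are indexed by trees of types, or *meta-trees*. The answer depends on these products, and Section 6 shows that no criterion built from spectra or meta-path strengths can reproduce it.

Several ideas are borrowed. The recursion is modeled on state evolution for message passing (see Rossetti and Reeves (2023)). The lower bound uses the channel comparison of Polyanskiy and Wu (2018), followed by a second moment calculation on trees in the tradition of Evans et al. (2000). Its depth is controlled by the trace identities of Razmyslov (1974) and Procesi (1976). The algorithm calls list-decodable mean estimation (Charikar, Steinhardt, and Valiant (2017); Diakonikolas, Kane, and Kongsgaard (2020)). Branching patterns have been used as similarity measures by Huang et al. (2016).

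Section 2 fixes notation, and Section 3 gives the model and the recursion. Section 4 describes the algorithm. The main theorems are in Section 5 and their consequences for sub-networks in Section 6. Section 7 discusses limitations, and the Appendix contains the proofs.

## 2. Notation

The network is a simple graph with adjacency matrix $\mathbf A$. It has $n_t$ nodes of type $t$, for $t=1,\dots,T$, and $n_*=\min_t n_t$. Types are observed. A *link kind* is an unordered pair of types, possibly equal, and a *sub-network* retains some of the link kinds.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\preceq$ for the positive semidefinite order. Exponentials of matrices are taken entrywise. The letter $C$ denotes constants that depend only on $T$ and on the quantities $K$ and $\alpha$ below, and it may change from line to line.

## 3. Stochastic Blockmodel and Information Recursion for Heterogeneous Networks

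### 3.1. Heterogeneous model

Type $t$ has $K_t\le K$ blocks. Its nodes receive independent block labels $z_i$ with law $\pi_t$. Given the labels, links are independent, and nodes $i,j$ of types $t,s$ are linked with probability $\mathbf P_{ts}(z_i,z_j)$, where $\mathbf P_{st}=\mathbf P_{ts}^\top$. Let $p_{ts}$ be the largest entry of $\mathbf P_{ts}$. For some $\alpha>0$, assume

(A1) $\pi_t(a)\ge\alpha$ for all $t$ and $a$;

(A2) for all $t$ and $s$, every entry of $\mathbf P_{ts}$ lies in $[\alpha p_{ts},\,1-\alpha]$.

A link kind may be absent, with $p_{ts}=0$, and it is then omitted from all formulas. The target is type 1, with $K_1\ge2$. The loss $\ell$ of an estimator is the fraction of target nodes that it misclassifies, minimized over relabelings of the blocks.

### 3.2. Information recursion

For blocks $a,b$ of type $t$, put
$$y^{ab}_{ts}=\frac{\mathbf P_{ts}(a,\cdot)-\mathbf P_{ts}(b,\cdot)}{\sqrt{p_{ts}}},\qquad S_t(a,b)=\max_{s:\,n_s\ge n_t}\sqrt{n_sn_t}\,|y^{ab}_{ts}|^2 .$$
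The score $S_t(a,b)$ measures whether a single link kind can separate $a$ from $b$ unaided. Given $\kappa>0$, join $a$ and $b$ when $S_t(a,b)<\kappa$, and call the connected components the *seed classes* of type $t$.

**Definition 1.** Let $D^{(0)}_t(a,b)$ be 0 if $a$ and $b$ are in the same seed class, and 1 otherwise. For $l\ge0$ let
$$D^{(l+1)}_t(a,b)=D^{(l)}_t(a,b)+\sum_s n_s\sum_{c,d}\pi_s(c)\pi_s(d)\,y^{ab}_{ts}(c)\,y^{ab}_{ts}(d)\,e^{-D^{(l)}_s(c,d)}.\tag{3.1}$$
With $L=(TK)^3+1$, the *index* of the target is $\Delta(\kappa)=\min_{a\ne b}D^{(L)}_1(a,b)$.

One can read $D_t^{(l)}(a,b)$ as a squared distance between two blocks after $l$ rounds of passing information. The first-order term of the exponential propagates information along meta-paths. The higher terms multiply information from different sources.

## 4. Meta-Tree Clustering

### 4.1. Features

The algorithm is given $K_1$, $K$ and $\alpha$. One run uses $M$ disjoint *folds* of nodes, where $M$ is a constant determined by the steps below. Each fold contains $m_t=\lfloor n_t/(4M)\rfloor$ nodes of type $t$. A fold is *fresh* if it has not yet been used, and $J_s$ denotes the type $s$ part of a fold $J$.

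Using two folds, count the links from type $t$ in the first to type $s$ in the second, add $n_*$, and divide by $m_sm_t$. Call the result $\hat p_{ts}$. Given subspaces $V_s\subset\mathbb R^{J_s}$ with orthonormal bases $\mathbf O_s$, the *embedding* of a type $t$ node $i$ outside the used folds is
$$Y_i=\big(\hat p_{ts}^{-1/2}\,\mathbf O_s^\top \mathbf A_{i,J_s}\big)_{s=1,\dots,T}.\tag{4.1}$$

The *list decoder* of Diakonikolas, Kane, and Kongsgaard (2020, Section 3.1) takes a finite set of points and $\beta\in(0,1/2)$, and returns $O(\beta^{-2})$ vectors in polynomial time. If a subset containing a fraction at least $\beta$ of the points has empirical covariance $\preceq\mathbf I$, then some returned vector is within $O(\beta^{-1/2}\log(1/\beta))$ of its mean. We use it with $\beta=\alpha/4$, measuring length in units of $\sqrt{48/\alpha}$.

A *feature* is a function of the links from a node to the used folds. The following procedure builds a linear space $\mathcal V_t^l$ of features for type $t$, starting from $\mathcal V_t^{-1}=\{0\}$.

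**Feature Construction Algorithm (type $t$, level $l$)**

1. For each $s$, build $\mathcal V_s^{l-1}$ on fresh folds. Take a fresh fold $J$, and let $V_s\subset\mathbb R^{J_s}$ consist of the vectors of values of these features on $J_s$.
2. Take $\lfloor\alpha m_t/(4T)\rfloor$ type $t$ nodes from a fresh fold, and let $Z_s$ be the span of their adjacency rows restricted to $J_s$. Form the embedding from the spaces $V_s+Z_s$. Run the list decoder on the type $t$ nodes of another fresh fold.
3. Form a *base space*, spanned by the constant 1, the sums $\sum_{j\in J_s}\mathbf A_{ij}v_j$ with $v\in V_s$, and the indicators $1\{|Y_i-\nu|<|Y_i-\nu'|\}$ with $\nu,\nu'$ in the list.
4. Carry out Steps 1–3 a total of $K^4$ times on fresh folds. Return the span of all products having one factor from each base space.

### 4.2. Heterogeneous clustering

**Heterogeneous Meta-Tree Clustering Algorithm (Het-MT)**

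1. Carry out Step 1 above with $t=1$ and $l=L$, and form the embedding from the spaces $V_s$ alone. Write it as $Y_i=\sum_{j\in J}\mathbf A_{ij}w_j\in\mathbb R^r$.
2. Among the embedded target nodes of a fresh fold, choose the $K_1$ points that minimize the $K$-means criterion as centers. Let $\hat\delta$ be the least distance between two centers.
3. Remove from the sum every $j$ with $|w_j|>32r/(\alpha\hat\delta)$. Assign each target node outside the used folds to the center nearest its truncated sum.
4. Repeat on disjoint folds. Match the two clusterings on the nodes labeled by both, and use the second for the nodes missed by the first.

All feature spaces have bounded dimension, so $r\le C$ and the running time is polynomial.

## 5. Optimality of Meta-Tree Clustering

**Theorem 1.** *Assume (A1) and (A2). There are $\kappa_0\in(0,1]$ and $C$, depending only on $(T,K,\alpha)$, such that for $n_*\ge C$ every estimator, even one that knows the parameters, satisfies*
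$$E\,\ell\ \ge\ C^{-1}\exp\{-C\Delta(\kappa_0)\}.$$
*Moreover, suppose that $n_*\to\infty$ and $\max_{a,b}D_1^{(L)}(a,b)\to0$ at $\kappa=\kappa_0$. Then the network is asymptotically independent, in total variation, of the blocks of any two given target nodes.*

In the last case we say that the target is *at chance*.

**Theorem 2.** *Assume (A1) and (A2). There is $\kappa_1\ge1$, depending only on $(T,K,\alpha)$, with the following property. For each $\epsilon>0$ there is $C_\epsilon=C_\epsilon(T,K,\alpha)$ such that, for $n_*\ge C_\epsilon$, Het-MT satisfies*
$$\ell\ \le\ C_\epsilon\exp\{-\Delta(\kappa_1)/C_\epsilon\}$$
*with probability at least $1-\epsilon$.*

The two theorems can be compared without reference to the index.

**Corollary 1.** *Assume (A1) and (A2). Take any sub-network, including the full network, and multiply its link probabilities by the constant $\kappa_0/\kappa_1$. Let $R^*$ be the least value of $E\,\ell$ over all estimators in that model. For $n_*\ge C_\epsilon$, Het-MT on the original network has $\ell\le C_\epsilon(R^*)^{1/C_\epsilon}$ with probability at least $1-\epsilon$.*

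The proofs are in the Appendix.

**Remark 1.** Suppose that $n_*\to\infty$ and that no score $S_t(a,b)$ lies in $[\kappa_0,\kappa_1)$. Then the two indices coincide, and *the target can be clustered consistently if and only if $\Delta\to\infty$*, in which case Het-MT is consistent. In general, $\Delta(\kappa_1)/\log n_1\to\infty$ gives exact recovery with probability tending to one.

**Remark 2.** Computing (3.1) on a sub-network gives its optimal error exponent, up to the constants above. This is an explicit selection criterion. Corollary 1 adds that Het-MT needs no selection, since up to those constants it competes with every estimator on every sub-network.

## 6. Examples

### 6.1. Authors, papers and conferences

Let every type have two equally likely blocks. Let each link kind have within-block probability $p$ and between-block probability $q<p$, and put $\lambda_{ts}=(p-q)^2/p$. The distance $d_t$ between the two blocks obeys
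$$d_t^{(l+1)}=d_t^{(l)}+\tfrac12\sum_s n_s\lambda_{ts}\big(1-e^{-d_s^{(l)}}\big).$$

Take authors, papers and conferences, with $n_A,n_C<n_P$ and with author-paper and paper-conference links only. Suppose that
$$2\sqrt{n_An_P}\,\lambda_{AP}<\kappa_0,\qquad 2\sqrt{n_Cn_P}\,\lambda_{PC}\ge\kappa_1 .$$
The author-paper sub-network has no seeds, so its index is zero. Authors are therefore at chance in the co-authorship network, which is a function of that sub-network. In the full network the conferences are seeds, and
$$\Delta\asymp n_P\lambda_{AP}\min(1,\,n_C\lambda_{PC}).$$
This can diverge even when $n_C\lambda_{PC}\to0$. The advantage of heterogeneous information can thus be the whole distance from chance to consistency.

### 6.2. Sufficient sub-networks

With more blocks, the sufficient sub-networks need have no structure beyond monotonicity.

**Corollary 2.** *Let $\mathcal A$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, closed under taking supersets. There is a sequence of models satisfying (A1) and (A2), with a target type, a hub type and $m$ source types, having the following property. In the sub-network formed by the target, the hub and the sources in $U$, Het-MT recovers the target exactly with probability tending to one if $U\in\mathcal A$, and the target is at chance otherwise. The target links only to the hub, and the hub is at chance even in the full network.*

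*Proof.* The hub and each source have $n$ nodes, and the target has $\lceil\sqrt n\rceil$. Hub blocks are vectors $\xi\in\{\pm1\}^m$, all other blocks are signs, and labels are uniform. Write $\xi_I=\prod_{k\in I}\xi_k$. The link probabilities are

- $1/2+cc'/4$ between blocks $c,c'$ of the same source;
- $1/2+(n\log n)^{-1/2}c\,\xi_k$ between block $c$ of source $k$ and hub block $\xi$;
- $1/2+n^{-2/5}a\sum_{I\in\mathcal A}\xi_I$ between target block $a$ and hub block $\xi$.

For large $n$ only the sources have more than one seed class. The hub distance $D^{(1)}(\xi,\xi')$ equals $\beta\,\#\{k\in U:\xi_k\ne\xi'_k\}$ with $\beta\asymp1/\log n$. The functions $\xi_I$ are eigenvectors of $e^{-D^{(1)}}$, with eigenvalue of order $\beta^{|I|}$ if $I\subset U$ and zero otherwise. If $U\in\mathcal A$, then $\Delta\ge n^{1/5}(\log n)^{-m}/C$, and Theorem 2 applies.

If $U\notin\mathcal A$, no $I\in\mathcal A$ is contained in $U$. By induction on $l$, the hub distances depend only on the coordinates in $U$ and the target distances vanish. Theorem 1 applies. Finally, all hub distances are $O(1/\log n)$, so Theorem 1 also applies with the hub as target. ∎

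### 6.3. Spectra and meta-paths do not determine recoverability

In this construction take $m=3$ and keep sources 1 and 2. Compare the target-hub probabilities
$$1/2+n^{-2/5}a\,\xi_1\xi_2\qquad\text{and}\qquad 1/2+n^{-2/5}a\,\xi_3 .$$
By the same calculation, the target is exactly recoverable in the first model and at chance in the second.

Now consider the orthogonal map that exchanges $\xi_1\xi_2$ with $\xi_3$ and fixes every other $\xi_I$. It carries the link matrices of one model to those of the other. The two models therefore have the same expected degrees, the same singular values for every link kind, and the same block-level Laplacian spectrum. They also have the same product of link matrices along every meta-path whose ends are not the hub. No criterion based on these quantities can characterize recoverability.

## 7. Discussion

Under (A1) and (A2), a recursion on $K$-by-$K$ matrices determines how much a heterogeneous network says about one of its types, and a polynomial-time algorithm extracts this information up to constants.

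We do not find the sharp constant in the exponent, which is known for homogeneous networks, nor the location of the transition inside $[\kappa_0,\kappa_1)$. Our constants grow very quickly with $T$ and $K$, so Het-MT establishes attainability and is not proposed for practical use. Condition (A2) excludes zero entries within a link kind that is present. The degree-corrected model is not covered.

## Appendix. Proofs

For functions on the blocks of type $s$, write $\langle u,v\rangle=\sum_c\pi_s(c)u(c)v(c)$. Put
$$\mathbf W_{ts}(a,c)=\sqrt{n_s/p_{ts}}\;\mathbf P_{ts}(a,c)\,\pi_s(c),$$
so that $\mathbf W_{ts}u(a)-\mathbf W_{ts}u(b)=\sqrt{n_s}\,\langle y_{ts}^{ab},u\rangle$. Chaining within a seed class gives
$$|y^{ab}_{ts}|\le K\sqrt\kappa\,(n_sn_t)^{-1/4}\quad\text{if } n_t\le n_s\text{ and } a,b\text{ share a seed class.}\tag{A.1}$$
We have $y_{ts}^{ab}(c)-y_{ts}^{ab}(d)=y_{st}^{cd}(a)-y_{st}^{cd}(b)$. So when $n_s\le n_t$, every $y^{ab}_{ts}$ varies by at most $2K\sqrt\kappa(n_sn_t)^{-1/4}$ on each seed class of type $s$.

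### A.1. Properties of the recursion

Let $D(a,b)=|x_a-x_b|^2$ for at most $K$ points $x_a\in\mathbb R^K$. Let $\|u\|_D$ be the least $r\in[0,\infty]$ with $uu^\top\preceq r^2e^{-D}$. For smooth $\phi$, let $[\phi]$ be the largest supremum of a partial derivative of order $0,\dots,K^2$.

**Lemma 1.** *$\|u\|_D$ is within a factor $C$ of $\inf\{[\phi]:\phi(x_a)=u(a)\text{ for all }a\}$. On a subset of diameter at most $R$ containing $x_o$, $u$ agrees with a polynomial in $x-x_o$ of degree at most $K^2$, with coefficients at most $C(R)\|u\|_D$.*

*Proof.* The number $\|u\|_D$ is the least norm of an interpolant in the reproducing kernel Hilbert space $\mathcal H$ of $e^{-|x-x'|^2}$. This space is translation invariant and has the orthonormal basis $(2^{|\beta|}/\beta!)^{1/2}x^\beta e^{-|x|^2}$. Differentiating the kernel gives $[\phi]\le C\|\phi\|_{\mathcal H}$.

Interpolate $\phi$ on the product grid formed by the coordinates of the points in the subset. The coefficients in Newton's formula are mixed divided differences of order less than $K$ in each variable, so they are at most $[\phi]$. This proves the second claim.

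For the reverse inequality, the pigeonhole principle gives $R\in[1,C]$ such that no distance lies in $(R,2KR]$. The points then form clusters of diameter at most $R$, more than $2KR$ apart. Take a cluster, translate one of its points to 0, and put
$$q(x)=e^{-|x|^2}\prod_{b\text{ outside}}\big(1-x^\top x_b/|x_b|^2\big).$$
On $[-R,R]^K$ each linear factor is at least $1/2$, so $1/q$ has bounded derivatives there. Interpolate $\phi/q$ on the cluster by a polynomial $Q$ as above. Then $Qq$ equals $u$ on the cluster, vanishes at the other points, and has $\mathcal H$-norm at most $C[\phi]$. Summing over clusters finishes the proof. ∎

By induction, $D^{(l)}_t$ is the matrix of squared distances of points $x^l_a$ such that, whenever $\sum_a v_a=0$,
$$\Big|\sum_a v_ax_a^{l+1}\Big|^2=\Big|\sum_a v_ax_a^{l}\Big|^2+\sum_s v^\top\mathbf W_{ts}\,e^{-D_s^{(l)}}\,\mathbf W_{ts}^\top v.\tag{A.2}$$
Write $\|u\|_l$ for the corresponding norm, and call $u$ *bounded at level $l$* if $\|u\|_l\le C$. By (A.2), $x^l$ is a contracting affine image of $x^{l+1}$. Also $\mathbf W_{ts}u$ is an affine function of $x^{l+1}$ with slope at most $\|u\|_l$. Together with Lemma 1, this gives three facts.

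(F1) Indicators of seed classes are bounded at level 0. Boundedness persists at higher levels, and under sums and products of boundedly many functions. Also $\|u\|_\infty\le\|u\|_l$.

(F2) If $u$ is bounded at level $l$ and $\phi:\mathbb R\to\mathbb R$ has $[\phi]\le C$, then $\phi(\mathbf W_{ts}u)$ is bounded at level $l+1$.

(F3) $D^{(l+1)}_t(a,b)\ge n_s\langle y^{ab}_{ts},u\rangle^2/\|u\|_l^2$.

**Lemma 2.** *For fixed $\kappa$ and $y=y^{ab}_{ts}$, we have $\min(n_s|y|^2,\ n_sn_t|y|^4)\le C\{1+D^{(2)}_t(a,b)\}$, with $C$ depending also on $\kappa$.*

*Proof.* If $n_s\le n_t$, then $y$ is constant on seed classes up to $Cn_s^{-1/2}$. Applying (F3) to their indicators bounds $n_s|y|^2$.

Let $n_s>n_t$. We may assume that $|y|\ge4K\sqrt\kappa(n_sn_t)^{-1/4}/\alpha$, since otherwise $n_sn_t|y|^4\le C$. Let $B_a,B_b$ be the seed classes of $a,b$, and put $u=1_{B_a}/\pi_t(B_a)-1_{B_b}/\pi_t(B_b)$. By (A.1), $\mathbf W_{st}u=\sqrt{n_t}\,\tilde y$ with $|\tilde y-y|\le\alpha|y|/2$. Hence $\langle y,\tilde y\rangle\ge\alpha|y|^2/2$.

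By (F2), $v=\mathbf W_{st}u/\max(1,\|\mathbf W_{st}u\|_\infty)$ is bounded at level 1. It satisfies $\langle y,v\rangle\ge\min(\sqrt{n_t}|y|^2,|y|)/C$, and (F3) completes the proof. ∎

### A.2. Closing the recursion

The lower bound must control information traveling along arbitrarily deep trees. We show that bounded depth accounts for all of it.

Refine the seed classes into *cells*, and fix a base point $o_B$ in each cell $B$. Functions on a cell are extended by zero. For cells $B,B'$ of types $t,s$, decompose
$$\mathbf P_{ts}(c,d)/\sqrt{p_{ts}}=\text{const}+f_{BB'}(c)+f_{B'B}(d)+F_{BB'}(c,d)\quad\text{on }B\times B',\tag{A.3}$$
where $f_{BB'}(o_B)=f_{B'B}(o_{B'})=0$ and $F_{BB'}$ has $\pi$-mean zero in each argument. Each value of $F_{BB'}$ is an average of double differences, so
$$\|F_{BB'}\|_\infty\le2K\sqrt\kappa\,(n_sn_t)^{-1/4}.\tag{A.4}$$

For $u$ on $B'$, let $\partial u=1_B\{\mathbf W_{ts}u-\mathbf W_{ts}u(o_B)\}$. With $\bar g$ the $\pi$-average of $g$ on $B'$, define
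$$h_{BB'}=\partial1_{B'}=\sqrt{n_s}\,\pi_s(B')f_{BB'},\qquad \mathbf T_{BB'}g=\partial(g-\bar g1_{B'}).$$
Then $\mathbf T_{BB'}g(c)=\sqrt{n_s}\,\langle F_{BB'}(c,\cdot)-F_{BB'}(o_B,\cdot),g\rangle$ on $B$.

Regard all these functions as vectors in $\mathbb R^{TK}$, with the maximum norm in which the coordinates of type $t$ are weighted by $n_t^{1/4}$. By (A.4), $\mathbf T_{BB'}$ has operator norm at most $4K\sqrt\kappa$.

**Lemma 3.** *Fix $\Gamma\ge1$, on which constants may depend. If $\kappa\le1/C$, there are cells and compact, convex, symmetric sets $\mathcal G_B$ of functions on $B$ vanishing at $o_B$, such that for $B$ of type $t$:*

*(i) $\mathcal G_B$ contains every $h_{BB'}$ and every such function with $\|g\|_\infty\le n_t^{-1/4}$, and its members have $\|g\|_\infty\le1$;*

*(ii) $\mathcal G_B$ is closed under pointwise products, and $\Gamma\mathbf T_{BB'}\mathcal G_{B'}\subset\mathcal G_B$;*

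*(iii) $1_B$ is bounded at level $L-1$, and each $g\in\mathcal G_B$ is within $n_t^{-1/4}$, in maximum norm, of a function on $B$ bounded at level $L-1$.*

*Proof.* Define *terms* recursively. Each $h_{BB'}$ is a term on $B$ of height 0. If $g$ is a term on $B'$, then $\Gamma\mathbf T_{BB'}g$ is a term on $B$ whose height is greater by one. A product of terms on $B$ is a term with the largest of their heights. Call a term *small* if $\|g\|_\infty\le1/(2K)$, and put $N=(TK)^2$.

*Small terms are bounded.* Suppose that the cell indicators are bounded at level $l$ and that all terms of height at most $k$ are small. We claim that these terms are bounded at level $l+k+1$.

A term that is not a product equals $\partial u$, where $u$ is bounded at level $l+k$ by induction. Since it is small, it equals $1_B\phi(\mathbf W_{ts}u)$ for a translate $\phi$ of a fixed smooth function, and (F2) applies. Products of fewer than $K$ such terms are covered by (F1).

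For longer products, list the points of $B$, with repetition, as $c_1=o_B,c_2,\dots,c_K$. The identity $\prod_{i\le K}\{g_i-g_i(c_i)\}=0$ expresses $g_1\cdots g_K$ through shorter products, with total absolute weight at most $(1+1/(2K))^K-1<1$. Iterating proves the claim.

*Choice of cells.* Start with the seed classes. Suppose that some term of height less than $N$ is not small, and take one of least height $k$. We may assume that it is not a product, so it equals $\partial u$ with $u$ bounded at level $l+k$. Its values on $B$ include 0, and so they have a gap of at least $1/(2K^2)$. Split $B$ at this gap. Applying (F2) to a smooth step function shows that the new indicators are bounded at level $l+N$.

Repeat with the new cells. After at most $TK-1$ splits, all terms of height less than $N$ are small. They and the cell indicators are then bounded at level $TK\cdot N=L-1$.

*Deep terms.* Razmyslov (1974) proved that, in characteristic zero, an associative algebra satisfying $x^d=0$ also satisfies $x_1\cdots x_{d^2}=0$. Take $d=TK$. Then $x_1\cdots x_N$ is a fixed linear combination of multilinear expressions, each containing a full symmetrization of $d$ nonempty words. For $d$-by-$d$ matrices, the polarized Cayley–Hamilton identity (Procesi (1976)) replaces each symmetrization by expressions containing at least one trace. Consequently, if $X_1,\dots,X_N$ have operator norms at most $\rho\le1$, then
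$$X_1\cdots X_N=\sum_w\gamma_wX_w,\qquad\sum_w|\gamma_w|\le C\rho.\tag{A.5}$$
Here each $X_w$ is a product of fewer than $N$ distinct factors among the $X_i$, in some order.

We show that every term is an absolutely convex combination of terms of height less than $N$, and hence is small. Use induction on the number of occurrences of $\mathbf T$. Following a highest branch, write a term of height at least $N$ as
$$b_0\,X_1\cdots X_N\,g_0,\qquad X_i=\Gamma\,\mathbf T_{B_{i-1}B_i}\,\mathrm{diag}(b_i),$$
where $g_0$ is a term and each $b_i$ is a term on $B_i$ or $1_{B_i}$. By induction $\|b_i\|_\infty\le1$, so $X_i$ has norm at most $4K\Gamma\sqrt\kappa$. For small $\kappa$, the weights in (A.5) total at most 1. Each $b_0X_wg_0$ is either zero or a term on $B_0$ with fewer occurrences of $\mathbf T$. This closes the induction.

Let $\mathcal G_B$ be the closed absolutely convex hull of the terms on $B$ and the ball in (i). Multiplication by a member of $\mathcal G_B$ preserves that ball. If $4K\Gamma\sqrt\kappa\le1$, then $\Gamma\mathbf T_{BB'}$ maps the ball of $B'$ into that of $B$. Properties (i)–(iii) follow. ∎

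### A.3. Proof of Theorem 1

Define, in this order,
$$\Lambda=72/\alpha^2,\quad C_1=\Lambda(TK\alpha^{-2}+6),\quad C_2=\alpha^{-3}e^{K^2(C_1+1)},\quad\Gamma=(T\Lambda C_2)^{1/2}.$$
Choose $\kappa=\kappa_0\le1$ so that Lemma 3 holds and $\rho:=4K^2\Lambda\kappa_0\le1/(2T)$.

Take target nodes 1 and 2, and fix $z_2=a'$. Let $P_a$ and $P_b$ be the laws of the network when $z_1=a$ and $z_1=b$. Write $D=D_1^{(L)}(a,b)$ and $y_s=y^{ab}_{1s}$. We construct laws $P_a',P_b'$ such that
$$1-\mathrm{TV}(P_a,P_b)\ge e^{-CD}\{1-\mathrm{TV}(P'_a,P'_b)\},\qquad \mathrm{KL}(P'_a\|P'_b)\le C(D+n_*^{-1/2}).\tag{A.6}$$

The second assertion of the theorem follows from (A.6) and Pinsker's inequality. For the first, permute the target nodes at random before applying the estimator. It then decides whether $z_1=z_2$ with error probability at most $2E\ell$. Taking $a'=a$ gives $2E\ell\ge\alpha^2\{1-\mathrm{TV}(P_a,P_b)\}$. The inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ then finishes the proof.

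*Step 1: very strong link kinds.* If $\Lambda|y_s|^2>1$, then Lemma 2 gives $n_s\le C(1+D)$, and hence $n_s\le CD$ for large $n_*$. By (A2), any link can be generated by first switching it off with probability $\alpha$, independently of the labels. With probability at least $e^{-CD}$, all links from node 1 to such types are switched off. Let $P_a',P_b'$ be the laws on this event. The first part of (A.6) follows. Below, $s$ ranges over the remaining types whenever node 1 is involved.

*Step 2: replacing links by probes.* Reveal the cell of every node other than 1 and 2, and condition on these cells. This can only increase the divergence, and the labels remain independent.

A *probe* of a nonzero function $F$ of the labels is *open* with probability $\Lambda\|F\|_\infty^2$, independently of everything else. An open probe shows a random sign with mean $F/(2\|F\|_\infty)$, and a closed probe shows nothing.

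Let $\mu,\nu$ be two laws of the labels. By Pinsker's inequality, the divergence between the outputs of a probe is at least $\Lambda(\mu F-\nu F)^2/8$. For a link with probability $P$, the $\chi^2$ bound and (A2) give divergence at most $\alpha^{-2}(\mu P-\nu P)^2/p_{ts}$. So if $P/\sqrt{p_{ts}}$ is a constant plus at most three functions, their probes jointly have at least the divergence of the link.

The links can therefore be replaced by probes one at a time without decreasing the total divergence. Indeed, apply the chain rule with $\mu,\nu$ the two posteriors given all other observations. This is the comparison of Polyanskiy and Wu (2018).

For links not involving nodes 1 and 2, use (A.3). This gives two *single-node* probes and one *interaction* probe. For a block $c$ of type 1 and a cell $B$ of type $s$, let
$$r_c(d)=\{\mathbf P_{1s}(c,d)-\mathbf P_{1s}(c,o_B)\}/\sqrt{p_{1s}},\qquad d\in B.$$
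By (A.3), (A.4) and Lemma 3(i), $r_c\in Cn_1^{-1/4}\mathcal G_B\subset\mathcal G_B$. Replace the link from node 2 to $j$ by a probe of $r_{a'}(z_j)$. Replace the link from node 1 to $j$ by probes of $r_b(z_j)$ and of $1\{z_1=a\}y_s(z_j)$. For large $n_*$, all opening probabilities are at most 1. The link between nodes 1 and 2 contributes at most $\alpha^{-2}|y_1|^2$ to the divergence.

Only the probes of $1\{z_1=a\}y_s(z_j)$ depend on $z_1$, and under $z_1=b$ their signs are fair and independent. A sign with mean $m$ has divergence at most $m^2$ from a fair sign. The chain rule and Jensen's inequality give
$$\mathrm{KL}(P_a'\|P_b')\le\alpha^{-2}|y_1|^2+\frac\Lambda4\sum_s\sum_{j\text{ of type }s}E\big(E[y_s(z_j)\mid\text{all probes}]\big)^2.\tag{A.7}$$
The expectations are under $z_1=a$, and $j\ne1,2$. Under this hypothesis the probe of $y_s$ is one more single-node probe, and $y_s-y_s(o_B)=r_a-r_b\in2\mathcal G_B$.

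*Step 3: cycles are rare.* Let $H$ be the graph of open interaction probes. By (A.4), its edge probabilities are at most $\rho/\sqrt{n_sn_t}$.

Suppose that the component of a type $s$ node $j$ contains a cycle. Then there is a self-avoiding path $j=j_0,\dots,j_k$ together with an edge from $j_k$ back to some $j_i$. For a given sequence of types, the expected number of these configurations is at most $\rho^{k+1}/\sqrt{n_sn_{t_i}}$, where $t_i$ is the type of $j_i$. Summing, the probability of a cycle is at most
$$n_s^{-1/2}\sum_kkT^k\rho^{k+1}\le n_s^{-1/2}.\tag{A.8}$$

*Step 4: information in a tree.* Put $\mathcal N_B(v)=\langle v,1_B\rangle^2+\sup_{g\in\mathcal G_B}\langle v,g\rangle^2$. We claim that, for every node set $U$ not containing 1 or 2 and every $j\in U$ with cell $B$,
$$E\Big[1\{j\text{ lies in a tree component of }H[U]\}\,\big(E[v(z_j)\mid\text{probes within }U]\big)^2\Big]\le C_2\,\mathcal N_B(v).\tag{A.9}$$
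The proof is by induction on $|U|$.

Choose a basis $g_i\in\mathcal G_B$ of maximal determinant. Every $g\in\mathcal G_B$ has coordinates at most 1 in absolute value in this basis, so
$$gg^\top\preceq\mathbf E_B:=K\sum_ig_ig_i^\top .$$
By Lemma 3(ii), the $k$th entrywise power of $\mathbf E_B$ is a nonnegative combination of matrices $gg^\top$, $g\in\mathcal G_B$, with total weight at most $K^{2k}$.

Fix which probes are open, and suppose that the component of $j$ is a tree. Given $z_j$, its observations split into independent pieces. There is one piece for each open single-node probe at $j$. There is also one for each neighbor $k$, consisting of the sign on $jk$ and the probes in the subtree at $k$.

For a piece with law $Q_c$ given $z_j=c$, write $o=o_B$ and $\int dQ_c\,dQ_{c'}/dQ_o=1+q(c,c')$. Direct calculation gives
$$q(c,c')=E\,\frac{\{m(c)-m(o)\}\{m(c')-m(o)\}}{1-m(o)^2},\tag{A.10}$$
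where $m(c)$ is the mean of the sign given $z_j=c$ and the subtree, if there is one. Note that $|m|\le1/2$ and $q\succeq0$. The marginal law of all the pieces is at least $\alpha$ times their law given $z_j=o$. Therefore
$$E\big(E[v(z_j)\mid\text{probes}]\big)^2\le\alpha^{-3}\sum_{c,c'\in B}\pi(c)v(c)\,\pi(c')v(c')\prod_{\text{pieces}}\{1+q(c,c')\}.\tag{A.11}$$

We now average over which probes are open. Entrywise products preserve $\preceq$ among positive semidefinite matrices, by Schur's theorem.

By (A.10), a single-node probe of $f$ has averaged matrix $q\preceq(\Lambda/3)(f-f(o))(f-f(o))^\top$. For each cell $B'$ of type $s$ there are at most $n_s$ probes of $f_{BB'}$, and there are three further probes coming from nodes 1 and 2. By Lemma 3(i), the averaged matrices are bounded by multiples of $\mathbf E_B$ whose coefficients total at most $C_1$.

Next condition on the neighbors $k_1,k_2,\dots$ of $j$. Let $U_1=U\setminus\{j\}$, and obtain $U_{i+1}$ from $U_i$ by deleting the component of $k_i$, if $k_i\in U_i$. Let $\tilde q_i$ be the matrix (A.10) for $k_i$ computed within $U_i$ if $k_i$ lies in a tree component of $H[U_i]$, and zero otherwise. On the tree event in (A.9), these are the true matrices. The product built from them is always positive semidefinite, so we may drop the indicator.

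Given the earlier components, the probes within $U_i$ have their original law. Let $k_i$ have cell $B'$ and type $s$, and write $F=F_{BB'}$. For a vector $w$, put $v_w=\sum_cw_c\{F(c,\cdot)-F(o,\cdot)\}$. Then $\langle v_w,1_{B'}\rangle=0$ and $\langle v_w,g\rangle=w^\top\mathbf T_{BB'}g/\sqrt{n_s}$. Lemma 3(ii) gives
$$\mathcal N_{B'}(v_w)\le\frac{w^\top\mathbf E_Bw}{\Gamma^2n_s}.$$
By (A.10) and the induction hypothesis,
$$E[\tilde q_i\mid\text{earlier components}]\preceq\frac{C_2}{3\|F\|_\infty^2\Gamma^2n_s}\,\mathbf E_B .$$

Take these expectations from the last neighbor to the first. Then average over the set of neighbors, each present independently with probability $\Lambda\|F\|_\infty^2$. The resulting coefficients of $\mathbf E_B$ total at most $T\Lambda C_2/\Gamma^2=1$.

The power series of $\prod_i(1+\beta_ix)$ is dominated termwise by that of $\exp(x\sum_i\beta_i)$ when $\beta_i\ge0$. So the averaged product in (A.11) is $\preceq\exp\{(C_1+1)\mathbf E_B\}$. The bound on entrywise powers of $\mathbf E_B$ now gives (A.9).

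*Step 5: conclusion.* By (A.8), (A.9), Lemma 3(iii) and (F3), the nodes of type $s$ contribute at most $C(D+\sqrt{n_s}\,|y_s|^2)$ to (A.7). Lemma 2 gives $\sqrt{n_s}\,|y_s|^2\le C(1+D)n_*^{-1/2}$, whichever term attains its minimum. The same bound covers the first term of (A.7). This proves (A.6) and the theorem. ∎

### A.4. Proof of Theorem 2

The constant $\kappa_1$ is chosen in Step 1. If the theorem fails for some $\epsilon$, there is a sequence of models indexed by $k$ with $n_*\ge k$ and $P(\ell>ke^{-\Delta/k})>\epsilon$. Since $\ell\le1$, we have $\Delta\to\infty$.

Pass to a subsequence on which the numbers of blocks, the seed classes, the absent link kinds and the ordering of the $n_t$ are fixed. Require also that each $D^{(l)}_t(a,b)$ is either bounded or tends to infinity. It suffices to prove that $\Delta/\log(1/\ell)=O_P(1)$. Below, "whp" means with probability tending to one.

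Means of features are conditional on the labels and links of the used folds, and on the block of a new node. Under this conditioning, features from different base spaces are independent, since they involve disjoint links.

By Chebyshev's inequality, whp $\hat p_{ts}\ge\alpha p_{ts}/2$, and also $\hat p_{ts}\le Cp_{ts}$ whenever $n_sn_tp_{ts}\ge n_*$. An embedding thus has covariance $\preceq(2/\alpha)\mathbf I$ in every block. Let $\mu_a$ be its block means and $\delta_{ab}=|\mu_a-\mu_b|$. For $v$ in the $s$th subspace defining it,
$$\Big|\sum_{j\in J_s}\{\mathbf P_{ts}(a,z_j)-\mathbf P_{ts}(b,z_j)\}v_j\Big|\le\sqrt{\hat p_{ts}}\,|v|\,\delta_{ab}.\tag{A.12}$$

*Step 1: cuts and seeds.* We use Proposition 1.1 of Charikar, Steinhardt, and Valiant (2017). It concerns $k\ge r$ independent draws from a law on $\mathbb R^r$ with mean $\mu$ and covariance $\preceq\sigma^2\mathbf I$. With probability at least $1-e^{-k/64}$, some subset containing at least half of them has second moment about $\mu$ at most $24\sigma^2\mathbf I$.

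In the feature construction, the embedding has dimension at most $\alpha m_t/4+C$, and whp every block has at least $\alpha m_t/2$ sample points. Hence whp the list contains a vector within $C$ of each $\mu_a$.

If $\delta_{ab}$ exceeds a suitable constant $C_3$, Chebyshev's inequality shows that one of the indicators distinguishes $a$ from $b$ with error probabilities at most $C/\delta_{ab}^2\le1/4$. An affine function $\chi_{ab}$ of this indicator satisfies
$$|\chi_{ab}|\le C,\quad E[\chi_{ab}\mid a]=1,\quad E[\chi_{ab}\mid b]=0,\quad E[\chi_{ab}^2\mid b]\le C/\delta_{ab}^2.\tag{A.13}$$

We next show that, whp,
$$\delta_{ab}^2\ge S_t(a,b)/C\qquad\text{whenever }S_t(a,b)\ge K.\tag{A.14}$$
Let $s$ attain $S_t(a,b)$, and write $y=y^{ab}_{ts}$ and $p=p_{ts}$. Since $|y|^2\le Kp$, we have $\sqrt{n_sn_t}\,p\ge1$.

Let $v\in Z_s$ be the average of the rows in block $a$ minus the average of those in block $b$. Given typical labels, $v=\eta+\zeta$. Here $\eta_j=\sqrt p\,y(z_j)$, so $|\eta|^2\asymp n_sp|y|^2$. The $\zeta_j$ are independent and centered, with
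$$E\zeta_j^2\le Cp/n_t,\qquad E\zeta_j^4\le C(p^2/n_t^2+p/n_t^3).$$
Both $n_sn_tp$ and $n_sn_t|y|^2$ diverge. Chebyshev's inequality therefore gives, whp, $|\zeta|^2\le Cn_sp/n_t$ and $|\eta^\top\zeta|\le|\eta|^2/2$. By (A.12),
$$C\delta_{ab}^2\ge\min(n_s|y|^2,\ n_sn_t|y|^4)\ge S_t(a,b),$$
which is (A.14). Choose $\kappa_1\ge K$ so large that $S_t(a,b)\ge\kappa_1$ forces $\delta_{ab}\ge C_3$ in (A.14).

*Step 2: the inductive statement.* Call a bounded sequence of functions $u$ on the blocks of type $t$ *estimable* in a feature space if the space contains a feature with block means $u+O_P(n_t^{-1/4})$ and second moments $O_P(1)$. The choice of feature may depend on the parameters and on the labels in the used folds. We prove by induction on $l$ that
$$\|u\|_l=O(1)\ \Longrightarrow\ u\text{ is estimable in }\mathcal V_t^l.\tag{A.15}$$

Factor each $e^{-D_s^{(k)}}$, $k<l$, as a sum of at most $K$ matrices $uu^\top$. Each such $u$ is bounded at level $l-1$. Let $\mathcal L$ be the resulting list of functions $g=\mathbf W_{ts}u$, which is empty when $l=0$. Then
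$$D^{(l)}_t(a,b)=D^{(0)}_t(a,b)+\sum_{g\in\mathcal L}\{g(a)-g(b)\}^2.\tag{A.16}$$

Fix $g=\mathbf W_{ts}u\in\mathcal L$. Evaluating a feature that estimates $u$ gives $v\in V_s$ with $|v|^2=O_P(m_s)$ and
$$\tilde u(c):=\frac{1}{m_s\pi_s(c)}\sum_{j\in J_s:\,z_j=c}v_j=u(c)+O_P(n_s^{-1/4}).$$
The indicators of the seed classes are estimable too. Subtract from $v$ a combination of their vectors, with coefficients $O_P(n_s^{-1/4})$. In this way we arrange that, whp, $\tilde u-u$ has $\pi$-mean zero on every seed class.

The base feature $\psi_g=\sqrt{n_s/p_{ts}}\;m_s^{-1}\sum_j\mathbf A_{ij}v_j$ has variance $O_P(1)$ and block means $\tilde g=\mathbf W_{ts}\tilde u$. Moreover,
$$(\tilde g-g)(a)-(\tilde g-g)(b)=\sqrt{n_s}\,\langle y^{ab}_{ts},\tilde u-u\rangle=O_P\big(n_t^{-1/4}\{1+S_t(a,b)\}^{1/2}\big).\tag{A.17}$$
For $n_s\ge n_t$, this follows from the definition of $S_t$. For $n_s<n_t$, it follows from the zero means, because $y_{ts}^{ab}$ is constant on seed classes up to $C(n_sn_t)^{-1/4}$.

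If $n_sp_{ts}\ge1$, then (A.12) gives $|\tilde g(a)-\tilde g(b)|\le O_P(1)\,\delta_{ab}$. If $n_sp_{ts}<1$, then $g=O(1)$. With (A.16) and (A.17), we obtain
$$D^{(l)}_t(a,b)\le O_P(1)\big\{1+n_t^{-1/2}S_t(a,b)+\delta_{ab}^2\big\}.\tag{A.18}$$
This bound uses only the spaces $V_s$. Put $R_{ab}^2=1+S_t(a,b)+D_t^{(l)}(a,b)$. For the embedding by $V_s+Z_s$, (A.14) and (A.18) give $R_{ab}^2\le O_P(1)(1+\delta_{ab}^2)$.

*Step 3: products.* Group together the blocks that share a seed class and have bounded mutual distance $D^{(l)}_t$. Within a group, $R_{ab}=O(1)$. For blocks in different groups, either $S_t(a,b)\ge\kappa_1$ or $R_{ab}\to\infty$. In both cases $\chi_{ab}$ exists whp, and $E[\chi_{ab}^2\mid b]=O_P(R_{ab}^{-2})$.

For a group $G$ with a fixed member $o$, put
$$\chi_G=1-\prod_{a\in G}\Big(1-\prod_{b\notin G}\chi_{ab}\Big),$$
taking the factors from distinct base spaces. This feature is bounded, and by independence its block means are exactly $1_G$.

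For each $b\notin G$ we have $|\chi_G|\le C\sum_{a\in G}|\chi_{ab}|$. The triangle inequality gives $R_{ab}\asymp R_{ob}$ for $a\in G$. Hence $E[\chi_G^2\mid b]=O_P(R_{ob}^{-2})$.

Take $\psi_g$ from one more base space. By (A.16) and (A.17), $\psi_g-\tilde g(o)$ has second moment $O_P(R_{ob}^2)$ in block $b$. The product $\chi_G\{\psi_g-\tilde g(o)\}$ therefore has second moment $O_P(1)$ in every block. By (A.17), it estimates $1_G\{g-g(o)\}$. It uses at most $K^2$ base spaces.

Now let $\|u\|_l=O(1)$. By Lemma 1 and (A.16), on $G$ the function $u$ is a polynomial of degree at most $K^2$ in the functions $g-g(o)$, with bounded coefficients. Estimate each monomial by multiplying estimators built on disjoint base spaces, of which $K^4$ suffice. Use $\chi_G$ for the constant term. Summing over monomials and groups proves (A.15).

*Step 4: clustering.* Apply (A.18) with $t=1$ and $l=L$ to the embedding of Het-MT. Lemma 2 gives $S_1(a,b)\le C\{1+D_1^{(L)}(a,b)\}$, so the term in $S_1$ can be absorbed on the left. With $\delta=\min_{a\ne b}\delta_{ab}$, we obtain $\Delta\le O_P(1)(1+\delta^2)$. In particular $\delta\to\infty$ in probability.

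Choosing in each block the sample point nearest $\mu_a$ shows that the minimal $K$-means criterion is at most $4\sum_i|Y_i-\mu_{z_i}|^2=O_P(m_1)$. Averaging over a block then shows that each $\mu_a$ is within $O_P(1)$ of a center. Thus, whp, the centers correspond one to one with the means, each lies within $\hat\delta/8$ of its mean, and $\hat\delta\ge\delta/2$.

Whp, $\sum_s\sum_{j\in J_s}p_{1s}|w_j|^2\le2r/\alpha$. Truncation at $\tau=32r/(\alpha\hat\delta)$ therefore moves each block mean by at most $2r/(\alpha\tau)=\hat\delta/16$.

Each coordinate of the truncated sum has independent summands bounded by $\tau$, and variance at most $2r/\alpha$. By Bernstein's inequality, the sum deviates from its mean by more than $\hat\delta/4$ with probability at most $2re^{-\hat\delta^2/C}$. Otherwise the node is assigned correctly. Markov's inequality gives, whp, a misclassified fraction at most $e^{-\delta^2/C}$.

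The two runs share at least half of the target nodes, and both have vanishing error, so whp they are matched correctly. Hence $\Delta/\log(1/\ell)=O_P(1)$, as required. ∎

### A.5. Proof of Corollary 1

Mark the quantities of the reduced model, computed at $\kappa_0$, with a tilde. That model satisfies (A1) and (A2). Since $\tilde S_t\le(\kappa_0/\kappa_1)S_t$, its seed classes are unions of those of the original model at $\kappa_1$. So for $l=0$,
$$\Big|\sum_av_a\tilde x_a^l\Big|\le C\Big|\sum_av_ax_a^l\Big|\qquad\text{whenever }\sum_av_a=0.\tag{A.19}$$

If (A.19) holds at level $l$, then $\tilde x^l$ is an affine image of $x^l$ with bounded slope. Lemma 1 then gives $e^{-\tilde D^{(l)}_s}\preceq Ce^{-D_s^{(l)}}$. Each $\tilde{\mathbf W}_{ts}$ is zero or $\sqrt{\kappa_0/\kappa_1}\,\mathbf W_{ts}$, so (A.2) gives (A.19) at level $l+1$.

Thus $\tilde\Delta(\kappa_0)\le C\Delta(\kappa_1)$. Theorem 1 gives $R^*\ge C^{-1}e^{-C\Delta(\kappa_1)}$, and Theorem 2 completes the proof. ∎
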